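# On a Determinant Bound for Row-Action Methods with Maximum Weighted Residual and Its Sharpness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy row-action methods are usually analyzed one step at a time. We study how far the resulting estimates for the maximum weighted residual orthogonal projection (MWROP) method and its extended Kaczmarz variant (MWREK) can be improved in terms of determinants. Suppose that the matrix has $n\ge2$ linearly independent columns, and let $1-\rho$ be the Gram determinant of the normalized columns. We prove that, after the first step, any $n-1$ consecutive MWROP steps multiply the squared error by at most $\rho$. This is Meany's factor for a cyclic sweep, although the greedy rule may repeat some columns and omit others. The factor is attained by some problem if and only if $(n-2)^2\rho\le n-1$. For every $n\ge2$ and $0<\rho<1$, our examples show that a bound depending only on $n$ and $\rho$ cannot raise the guaranteed decrease over $n-1$ steps by more than a factor $\sinh 1<1.18$, or the long-run exponent by more than a factor $4/\mathrm e<1.48$. The improvement carries over to the asymptotic rate of MWREK on nonsingular square systems. For $n\ge3$, one additional row can destroy it, even when the columns are orthogonal.**

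***Index Terms*—row-action, greedy selection, Meany inequality, lower bound, extended Kaczmarz method.**

## I. Introduction

LEAST-SQUARES problems that are too large to factorize are often solved by methods that use one row or one column at a time. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the goal is to compute $x^*=A^\dagger b$. The extended Kaczmarz method of Popa [1], randomized by Zouzias and Freris [2], maintains two sequences. Column projections drive $z^{(k)}$ to $z^*=b-Ax^*$, and row projections for the system $Ax=b-z^{(k)}$ drive $x^{(k)}$ to $x^*$. We write $\widetilde e^{(k)}=z^{(k)}-z^*$ and $\widehat e^{(k)}=x^{(k)}-x^*$.

Three deterministic column rules are relevant here. The Cyclic Orthogonal Projection (COP) method, used by Bai and Wu [3], takes the columns in turn. The Maximal Residual Orthogonal Projection (MROP) method, analyzed by Mustafa and Saha [4], takes the largest residual. Zhao, Wu, and Liu [5] divide each residual by the column norm, following McCormick's row rule [6], and obtain the MWROP and MWREK methods. With the parameters in Table I, their Theorem 1 states that MWROP satisfies

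$$\|\widetilde e^{(k+1)}\|^2\le\rho_3^k\rho_1\|\widetilde e^{(0)}\|^2. \tag{1}$$

They list this estimate next to the determinant factor $\rho_{\rm COP}$ of the cyclic method. For $A$ of full column rank, Meany's inequality [7], [8] shows that COP satisfies

$$\|\widetilde e^{(k+n)}\|^2\le\rho_{\rm COP}\|\widetilde e^{(k)}\|^2. \tag{2}$$

The cyclic guarantee can be much the stronger of the two. If $A$ has full column rank and $n\ge3$, then $\sigma^2\le\min_j\|A_j\|^2$, so $\rho_3^{n-1}\ge(1-\frac1{n-1})^{n-1}\ge\frac14$. In contrast, $\rho_{\rm COP}$ can be arbitrarily small. It is therefore natural to ask whether MWROP also satisfies (2), and how much better than (2) it can be guaranteed to do.

The standard greedy estimates do not answer this question. Those of Du and Gao [9] and of Frommer and Szyld [10] bound a single step. Nutini et al. [11] identify the best single-step constant, and their multistep estimate relies on exact orthogonality between rows. The recent tight bounds of Yu and Diakonikolas [12] concern the cyclic order.

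The closest work is that of Patel, Jahangoshahi, and Maldonado [13]. They extend Meany's inequality to repeated and dependent directions and apply it to adaptive rules, including greedy ones. Their inequality takes effect once the starting error lies in the span of the selected directions. As we recall it, they also state a bound on this waiting time in terms of the rank, which would give (2) for greedy rules. For MWROP, however, the waiting time is not bounded by any function of $n$ and $\rho_{\rm COP}$ (Example 1), so another argument is needed.

We prove (2) for MWROP and matrices of full column rank, with $n-1$ steps in place of $n$ when $k\ge1$. The idea is to let each repeated step pay for a column that has not been selected. We then determine exactly for which $n$ and $\rho_{\rm COP}$ equality is possible, and give lower bounds within small absolute constants for all values of these parameters. For MWREK, we obtain upper and lower bounds that separate square systems from overdetermined ones.

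Section II proves the determinant bound, and Section III gives the lower bounds for MWROP. Section IV treats MWREK. Section V contains two worked examples, and Section VI states what remains open.

We denote the rows of $A$ by $a_i^T$, its columns by $A_j$, its range by $\mathcal R(A)$, and its smallest singular value by $\sigma$. **From now on, $A$ has full column rank $n\ge2$.** We put $[n]=\{1,\dots,n\}$, and $A_I$ is the submatrix with row set $I$. The function

$$d_n(\lambda)=\lambda\Big(\frac{n-\lambda}{n-1}\Big)^{n-1}$$

increases strictly from $0$ to $1$ on $[0,1]$, and we denote its inverse by $\lambda_n$. Whenever rows are normalized, they are assumed to be nonzero.

TABLE I. PARAMETERS OF THE MATRIX $A$.

| Symbol | Definition |
|---|---|
| $\rho_1$ | $1-\sigma^2/\Vert A\Vert_F^2$ |
| $\rho_2$ | $1-\sigma^2/(\Vert A\Vert_F^2-\min_i\Vert a_i\Vert^2)$ |
| $\rho_3$ | $1-\sigma^2/(\Vert A\Vert_F^2-\min_j\Vert A_j\Vert^2)$ |
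| $\rho_{\rm COP}$ | $1-\det(A^TA)/\prod_{j}\Vert A_j\Vert^2$ |
| $\Delta$ | the maximum of $\det(A_I)^2/\prod_{i\in I}\Vert a_i\Vert^2$ over sets $I$ of $n$ rows |

## II. A Determinant Bound for the Orthogonal Projection Method

Algorithm 1 recalls both methods of [5]. Ties may be broken arbitrarily.

**Algorithm 1** The MWREK method. Omitting line 3 gives the MWROP method.

**Input:** $A$, $b$, $x^{(0)}\in\mathbb R^n$, and $z^{(0)}\in b+\mathcal R(A)$.

1. **for** $k=0,1,2,\dots$ **do**
2. choose $j=j_k$ maximizing $|A_j^Tz^{(k)}|/\|A_j\|$, and set $z^{(k+1)}=z^{(k)}-\dfrac{A_j^Tz^{(k)}}{\|A_j\|^2}A_j$;
3. choose $i=i_k$ maximizing $|b_i-z_i^{(k+1)}-a_i^Tx^{(k)}|/\|a_i\|$, and set $x^{(k+1)}=x^{(k)}+\dfrac{b_i-z_i^{(k+1)}-a_i^Tx^{(k)}}{\|a_i\|^2}a_i$;
4. **endfor**

Let $u_j=A_j/\|A_j\|$, and let $G=(u_i^Tu_j)$ be their Gram matrix, with columns $G_j$. Then $\det G=1-\rho_{\rm COP}$. Put

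$$r_j^{(k)}=u_j^Tz^{(k)}=u_j^T\widetilde e^{(k)},\qquad h_k=r^{(k)}_{j_k}.$$

The MWROP iteration becomes

$$r^{(k+1)}=r^{(k)}-h_kG_{j_k},\qquad |h_k|=\max_j|r_j^{(k)}|. \tag{3}$$

Since $\widetilde e^{(k)}\in\mathcal R(A)$, we also have

$$\|\widetilde e^{(k)}\|^2=(r^{(k)})^TG^{-1}r^{(k)},\qquad \|\widetilde e^{(k+1)}\|^2=\|\widetilde e^{(k)}\|^2-h_k^2. \tag{4}$$

For a nonempty set $S\subseteq[n]$, let $G_S$ be the principal submatrix indexed by $S$, and let $P_S$ be the orthogonal projector onto $\operatorname{span}\{u_j:j\in S\}$. For $y\in\mathbb R^m$ and $t\ge0$, define

$$Q(S,y,t)=\det(G_S)\,\big(t+\|P_Sy\|^2\big).$$

This quantity is invariant under a projection step inside $S$ and grows in a controlled way when $S$ is enlarged.

*Lemma 1:* Let $r_i=u_i^Ty$ for $i\in[n]$.

(a) If $j\in S$, then $Q(S,\,y-r_ju_j,\,t+r_j^2)=Q(S,y,t)$.

(b) If $j\notin S$ and $t>0$, then

$$Q(S\cup\{j\},y,t)\le(1+r_j^2/t)\,Q(S,y,t).$$

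Equality holds if and only if $G_{ij}=-r_ir_j/t$ for every $i\in S$.

*Proof.* For $j\in S$, we have $\|P_S(y-r_ju_j)\|^2=\|P_Sy\|^2-r_j^2$, which gives (a).

For (b), consider the positive definite matrix $H=G+rr^T/t$. Since $\|P_Sy\|^2=r_S^TG_S^{-1}r_S$, the determinant formula for a rank-one update gives $Q(S,y,t)=t\det H_S$. Taking a Schur complement yields

$$\det H_{S\cup\{j\}}=\det(H_S)\big(H_{jj}-H_{jS}H_S^{-1}H_{Sj}\big)\le\det(H_S)\,(1+r_j^2/t).$$

Equality holds exactly when $H_{Sj}=0$. □

*Theorem 1:* Let $A$ have full column rank $n\ge2$, and let $z^{(0)}\in b+\mathcal R(A)$. The MWROP iterates satisfy

$$\|\widetilde e^{(k+n-1)}\|^2\le\rho_{\rm COP}\|\widetilde e^{(k)}\|^2\qquad(k\ge1). \tag{5}$$

In particular, they satisfy (2) for every $k\ge0$.

*Proof.* The column $j_{k-1}$ has zero residual at step $k$, an observation also used in [5], [9]. Renumber the columns so that $j_{k-1}=1$, and renumber the iterations so that step $k$ becomes step $0$. Thus $r_1^{(0)}=0$. We may assume that $\widetilde e^{(0)}\ne0$, so $h_0\ne0$ and $j_0\ne1$. For $s\ge1$, put

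$$t_s=h_0^2+\dots+h_{s-1}^2=\|\widetilde e^{(0)}\|^2-\|\widetilde e^{(s)}\|^2>0.$$

We construct sets $S_s$ of size $s+1$, starting from $S_1=\{1,j_0\}$. For $1\le s\le n-2$, call an index $j$ *admissible* in either of the following cases:

- $j_s\notin S_s$ and $j=j_s$;
- $j_s\in S_s$ and $j$ is any index outside $S_s$.

Choose an admissible $j$ and let $S_{s+1}=S_s\cup\{j\}$. In both cases, $j_s\in S_{s+1}$.

Write $Q_s=Q(S_s,\widetilde e^{(s)},t_s)$. The restriction of $r^{(0)}$ to $S_1$ is $(0,h_0)^T$, and the adjugate of the $2\times2$ matrix $G_{S_1}$ has unit diagonal. By Lemma 1(a),

$$Q_1=Q(S_1,\widetilde e^{(0)},0)=h_0^2=t_1.$$

For $1\le s\le n-2$, Lemma 1(a), Lemma 1(b), and the greedy rule (3), in that order, give

$$Q_{s+1}=Q(S_{s+1},\widetilde e^{(s)},t_s)\le\Big(1+\frac{(r_j^{(s)})^2}{t_s}\Big)Q_s\le\frac{t_{s+1}}{t_s}\,Q_s. \tag{6}$$

Hence $Q_{n-1}\le t_{n-1}$. Since $S_{n-1}=[n]$, this reads

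$$\det(G)\,\|\widetilde e^{(0)}\|^2\le\|\widetilde e^{(0)}\|^2-\|\widetilde e^{(n-1)}\|^2,$$

which is (5). The last assertion follows because the error norm never increases. □

*Remark 1:* The bounds (1) and (5) are complementary, and one may always use the smaller. The determinant can be exponentially small in $n$, and then (1) can be far better; see [14] for the cyclic case. For $n\ge3$, the factor in (5) is better whenever $\rho_{\rm COP}<1/4$. Example 2 shows that it can also be better for arbitrarily ill-conditioned matrices.

## III. Lower Bounds for the Orthogonal Projection Method

It suffices to construct examples for the recursion (3). Indeed, let $G$ be any positive definite matrix with unit diagonal, and let $r^{(0)}\in\mathbb R^n$. For any $m>n$, these data are realized by the inconsistent problem

$$A=\begin{bmatrix}G^{1/2}\\0\end{bmatrix},\qquad z^{(0)}=b=\begin{bmatrix}G^{-1/2}r^{(0)}\\f\end{bmatrix},\qquad f\ne0.$$

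Moreover, every vector $r$ with $r_1=0$ occurs as $r^{(1)}$. To see this, take $r^{(0)}=r+TG_1$. Since $|G_{1j}|<1$ for $j\ne1$, the first step selects column 1 when $T$ is large.

For $0<\rho<1$, let $W_n(\rho)$ be the supremum of $\|\widetilde e^{(k+n-1)}\|^2/\|\widetilde e^{(k)}\|^2$. It is taken over all matrices with $n$ independent columns and $\rho_{\rm COP}=\rho$, all MWROP runs, and all $k\ge1$ with $\widetilde e^{(k)}\ne0$. Theorem 1 says that $W_n(\rho)\le\rho$.

*Theorem 2:* Let $n\ge2$ and $0<\rho<1$.

(a) $W_n(\rho)=\rho$ if and only if $(n-2)^2\rho\le n-1$.

(b) In all cases, $1-\rho\le1-W_n(\rho)<(1-\rho)\sinh1$.

*Proof.* As before, we number the $n-1$ steps from $0$ and assume that $r_1^{(0)}=0$.

*Sufficiency in (a).* Put $\tau=\sqrt{\rho/(n-1)}$. Let $G_{1j}=G_{j1}=-\tau$ for $j\ge2$, and let the other off-diagonal entries vanish. Then $G$ is positive definite and $\det G=1-\rho$. For $r^{(0)}=(0,1,\dots,1)^T$, we have

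$$G^{-1}r^{(0)}=\frac{((n-1)\tau,1,\dots,1)^T}{1-\rho},\qquad \|\widetilde e^{(0)}\|^2=\frac{n-1}{1-\rho}.$$

A step on a new column $j\ge2$ sets its residual to zero, adds $\tau$ to the first residual, and changes nothing else. The hypothesis says that $(n-2)\tau\le1$. The first residual is therefore below $1$ before each of the first $n-2$ steps, and at most $1$ before the last step. All $n-1$ steps have $|h_s|=1$, and (4) gives equality in (5).

*Necessity in (a).* The condition is automatic for $n\le3$, so let $n\ge4$. The pairs $(G,r^{(0)})$ with $\det G=1-\rho$, $r_1^{(0)}=0$, and $\|\widetilde e^{(0)}\|=1$ form a compact set. For each of the finitely many index sequences, the greedy conditions are closed. Hence the supremum $W_n(\rho)$ is attained.

Consider a run with equality in (5). Since $\rho>0$, all of $h_0,\dots,h_{n-2}$ are nonzero. Equality must hold throughout (6) for *every* admissible construction of the sets $S_s$. Thus, for $1\le s\le n-2$ and every admissible $j$,

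$$|r_j^{(s)}|=|h_s|,\qquad G_{ij}=-r_i^{(s)}r_j^{(s)}/t_s\quad(i\in S_s). \tag{7}$$

Let $p\in\{1,\dots,n-1\}$ be the largest integer for which $1,j_0,\dots,j_{p-1}$ are distinct, and put $\tau=-G_{1j_0}/h_0$. We claim that

$$r_1^{(s)}=\tau t_s,\qquad r_i^{(s)}=0\quad(i\in S_s\setminus\{1\}),\qquad 1\le s\le p. \tag{8}$$

For $s=1$, this follows from (3). If it holds for some $s<p$, then (7) gives

$$G_{1j_s}=-\tau h_s,\qquad G_{ij_s}=0\quad(i\in S_s\setminus\{1\}). \tag{9}$$

Substituting (9) into (3) proves (8) for $s+1$.

Next we show that $p\ge n-2$. Suppose that $p\le n-3$. Then $j_p\in S_p$, and (8) forces $j_p=1$ and $\tau\ne0$. Every $j\notin S_p$ is admissible at stage $p$, so (7) and (8) give $G_{j_0j}=0$ for all such $j$. After this step, however,

$$r_{j_0}^{(p+1)}=-h_pG_{1j_0}\ne0.$$

By (7), the index $j\notin S_{p+1}$ added at stage $p+1$ must then satisfy $G_{j_0j}\ne0$. This is a contradiction.

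So (8) holds for $s=n-2$. Let $j^*$ be the only index outside $S_{n-2}$, and write $\xi=r_{j^*}^{(n-2)}$ and $t=t_{n-2}$. By (7), $G_{1j^*}=-\tau\xi$, and $G_{ij^*}=0$ for $i\notin\{1,j^*\}$. Together with (9), this shows that $u_2,\dots,u_n$ are orthonormal and that

$$\rho=\sum_{j\ge2}G_{1j}^2=\tau^2(t+\xi^2).$$

The greedy rule at the last step gives $|\xi|=|h_{n-2}|\ge|\tau|t$. The earlier steps do not change the residual of $j^*$, so each of them has $|h_s|\ge|\xi|$. Hence $t\ge(n-2)\xi^2$, and

$$\rho\le\frac{\xi^2}{t}+\frac{\xi^4}{t^2}\le\frac1{n-2}+\frac1{(n-2)^2}=\frac{n-1}{(n-2)^2}.$$

*Part (b).* The first inequality is Theorem 1. For the second, put $N=n-1$, $\lambda=\lambda_n(1-\rho)$, and

$$G=(1+c)I_n-c\mathbf 1\mathbf 1^T,\qquad c=\frac{1-\lambda}{N}. \tag{10}$$

The eigenvalues are $\lambda$, once, and $1+c$, with multiplicity $N$. Thus $\det G=d_n(\lambda)=1-\rho$. A step of size $h$ sets the selected residual to zero and adds $ch$ to every other residual.

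Start from $r^{(0)}=(0,1,\dots,1)^T$. After $s<N$ steps, the unselected columns among $2,\dots,n$ all have residual $(1+c)^s$. The other residuals are nonnegative and strictly smaller. Hence $h_s=(1+c)^s$. Since $G^{-1}=(1+c)^{-1}(I_n+c\lambda^{-1}\mathbf 1\mathbf 1^T)$, we get

$$(1-\rho)\|\widetilde e^{(0)}\|^2=N(1+c)^{N-1}.$$

With $\vartheta=\ln(1+c)$, we have $N\vartheta<1$, and therefore

$$\frac{\|\widetilde e^{(0)}\|^2-\|\widetilde e^{(N)}\|^2}{(1-\rho)\|\widetilde e^{(0)}\|^2}
=\frac{\sum_{s=0}^{N-1}(1+c)^{2s}}{N(1+c)^{N-1}}
=\frac{\sinh N\vartheta}{N\sinh\vartheta}
\le\frac{\sinh N\vartheta}{N\vartheta}<\sinh1.$$

This proves (b). □

*Remark 2:* In the first example of the proof, the cyclic steps $2,\dots,n$ attain the factor $\rho$ for every $\rho\in(0,1)$. Theorem 2(a) thus identifies exactly when the greedy rule has a strictly better worst case over $n-1$ steps than the cyclic rule.

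Theorem 2 concerns a single group of steps. To obtain a lower bound for arbitrarily long runs, we need a scalar inequality.

*Lemma 2:* Let $\gamma(x)=2x/(\mathrm e^{2x}-1)$ and $R(x)=1-(1-\gamma(x))\mathrm e^{\gamma(x)}$. Then $R(x)\le\exp(-\mathrm ex)$ for all $x>0$.

*Proof.* Put $L(x)=\coth x-1/x$, and extend all functions continuously to $x=0$. Lazarević's inequality [15] states that $\sinh^3x>x^3\cosh x$ for $x>0$. It gives

$$L''(x)=\frac{2\cosh x}{\sinh^3x}-\frac2{x^3}<0.$$

We have $\gamma=1-x+xL$ and $(\ln\gamma)'=-1-L$. Consequently,

$$-R'=\gamma^2\mathrm e^{\gamma}(1+L),\qquad (2\ln\gamma+\gamma)''=xL''<0.$$

The function $\ln(1+L)$ is also concave. Hence $\omega(x)=\ln(-R'(x))-1+\mathrm ex$ is concave, and $\omega(0)=0$. So $\omega$ is nonnegative on an initial interval and negative afterwards.

The derivative of $\exp(-\mathrm ex)-R(x)$ has the sign of $\omega$. This difference vanishes at $0$ and tends to $0$ at infinity, so it is nonnegative. □

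*Theorem 3:* For all $m>n\ge2$ and $0<\rho<1$, there is an inconsistent $m\times n$ problem with $\rho_{\rm COP}=\rho$ on which MWROP, started from $z^{(0)}=b$, meets no ties and satisfies

$$\|\widetilde e^{(k)}\|^2=\rho^{\,\kappa k/(n-1)}\|\widetilde e^{(0)}\|^2>0\qquad(k\ge0).$$

Here $\kappa=\kappa(n,\rho)$ lies in $[1,4/\mathrm e]$, and $\kappa\to1$ as $\rho\to0$, uniformly in $n$.

*Proof.* Use the matrix (10). Since $Nc<1$, there is a unique $q\in(0,1)$ with $c\sum_{l=1}^Nq^{-l}=1$. Set

$$r_j^{(0)}=c\sum_{l=1}^{n-j}q^{-l},\qquad\text{so that}\qquad 1=r_1^{(0)}>\dots>r_n^{(0)}=0.$$

The first step selects column 1. It produces $r_1^{(1)}=0=qr_n^{(0)}$ and $r_j^{(1)}=r_j^{(0)}+c=qr_{j-1}^{(0)}$ for $j\ge2$. Thus $r^{(1)}$ is $q$ times a cyclic shift of $r^{(0)}$. The matrix $G$ is invariant under permutations, so this repeats at every step, and $\|\widetilde e^{(k)}\|=q^k\|\widetilde e^{(0)}\|$. Define $\kappa$ by $q^{2N}=\rho^\kappa$. Theorem 1 gives $\kappa\ge1$.

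Write $q=\mathrm e^{-s}$, $x=Ns/2$, $\gamma=\gamma(x)$, and

$$\gamma_0=Nc=\frac{N(1-\mathrm e^{-s})}{\mathrm e^{Ns}-1}.$$

Then $\gamma/\gamma_0=s/(1-\mathrm e^{-s})\ge1+s/2$. The equation for $q$ also gives $\gamma_0\ge q^N\ge1-Ns$. For $\phi(t)=t+\ln(1-t)$, it follows that

$$\phi(\gamma_0)-\phi(\gamma)=\int_{\gamma_0}^{\gamma}\frac{t\,dt}{1-t}\ge\frac{\gamma_0(\gamma-\gamma_0)}{1-\gamma_0}\ge\frac{\gamma_0^2}{2N}.$$

Using $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, we obtain

$$\ln(1-\rho)=\ln(1-\gamma_0)+N\ln\Big(1+\frac{\gamma_0}N\Big)\ge\phi(\gamma_0)-\frac{\gamma_0^2}{2N}\ge\phi(\gamma).$$

Hence $\rho\le R(x)\le\exp(-\mathrm ex)$ by Lemma 2. This gives $\kappa=4x/\ln(1/\rho)\le4/\mathrm e$.

Finally, $\mathrm e^\gamma\ge1+\gamma$ gives $\rho\le R(x)\le\gamma(x)^2$, so $\kappa\le2x/\ln(1/\gamma(x))$. The right side tends to $1$ as $x\to\infty$. Since $\kappa\ge1$ implies $x\ge\frac14\ln(1/\rho)$, the last assertion follows. □

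Theorems 1 and 3 determine the worst-case iteration count up to a factor $4/\mathrm e$ and rounding.

*Corollary 1:* Let $n\ge2$ and $\rho,\varepsilon\in(0,1)$. Let $K$ be the smallest integer such that $\|\widetilde e^{(K)}\|^2\le\varepsilon\|\widetilde e^{(0)}\|^2$ for every MWROP run on every matrix with $n$ independent columns and $\rho_{\rm COP}=\rho$. Then

$$\frac{\mathrm e}{4}(n-1)\frac{\ln\varepsilon}{\ln\rho}\le K\le1+(n-1)\Big\lceil\frac{\ln\varepsilon}{\ln\rho}\Big\rceil.$$

## IV. The Maximum Weighted Residual Extended Kaczmarz Method

The rows of an overdetermined matrix are dependent, so we measure them by the largest normalized squared minor $\Delta\in(0,1]$. We study the asymptotic factor

$$\chi=\limsup_{k\to\infty}\|\widehat e^{(k)}\|^{2/k}.$$

*Theorem 4:* Let $A$ have full column rank $n\ge2$ and no zero rows. Every MWREK run satisfies

$$\chi\le\max\{\rho_{\rm COP}^{1/(n-1)},\ \nu\},\qquad
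\nu=\begin{cases}(1-\Delta)^{1/(n-1)},&m=n,\\[2pt] 1-\lambda_n(\Delta)/n,&m>n.\end{cases}$$

*Proof.* Put $v_i=a_i/\|a_i\|$ and $w^{(k)}=-A^\dagger\widetilde e^{(k)}$. Then $b-z^{(k)}=A(x^*+w^{(k)})$, and line 3 of Algorithm 1 reads

$$\widehat e^{(k+1)}=\widehat e^{(k)}-v_{i_k}v_{i_k}^T\big(\widehat e^{(k)}-w^{(k+1)}\big), \tag{11}$$

where $i_k$ maximizes $|v_i^T(\widehat e^{(k)}-w^{(k+1)})|$.

First consider (11) with all vectors $w^{(k)}$ replaced by zero. If $m=n$, this is MWROP for $A^T$. By Theorem 1, $\ell\ge n$ steps multiply the squared error by at most $(1-\Delta)^{\lfloor(\ell-1)/(n-1)\rfloor}$.

If $m>n$, take $n$ rows attaining $\Delta$. Their normalized Gram matrix has trace $n$. If its smallest eigenvalue is $\lambda$, the arithmetic–geometric mean inequality gives $\Delta\le d_n(\lambda)$. Hence

$$\max_i|v_i^Ty|^2\ge\frac{\lambda_n(\Delta)}{n}\|y\|^2\qquad(y\in\mathbb R^n),$$

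and $\ell$ steps multiply the squared error by at most $\nu^\ell$.

Now fix $\beta>0$ with $\beta^2>\max\{\rho_{\rm COP}^{1/(n-1)},\nu\}$. In either case, we can choose $\ell$ so that $\ell$ unperturbed steps multiply the norm by strictly less than $\beta^\ell$. We claim that there is a constant $C$ such that every sequence obeying (11), with arbitrary vectors $w^{(k)}$, satisfies

$$\|\widehat e^{(k+\ell)}\|\le\beta^\ell\|\widehat e^{(k)}\|+C\max_{1\le s\le\ell}\|w^{(k+s)}\|. \tag{12}$$

Otherwise, take counterexamples with $C\to\infty$, scaled so that $\|\widehat e^{(k)}\|+\max_s\|w^{(k+s)}\|=1$. By (11), the left side of (12) is at most $\ell$, so the perturbations tend to zero. Along a subsequence, the $\ell$ selected indices are fixed and the starting vectors converge to a unit vector. The limit is an unperturbed greedy run with final norm at least $\beta^\ell$, a contradiction.

Theorem 1 gives $\|w^{(k)}\|=O(\beta^k)$. Iterating (12) yields $\|\widehat e^{(k)}\|=O(k\beta^k)$, so $\chi\le\beta^2$. Letting $\beta^2$ decrease to the stated maximum finishes the proof. □

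The weaker factor for $m>n$ cannot be avoided. A single row that is almost parallel to another can keep the iteration between these two rows forever.

*Theorem 5:* Let $m>n\ge3$, $0<\Delta\le1$, $\lambda=\lambda_{n-1}(\Delta)$, and $\lambda/(n-1)<\mu<\lambda$. There is an inconsistent $m\times n$ problem with orthogonal columns, the prescribed value of $\Delta$, and $\rho_2\le1-\lambda/(n+1)$, on which MWREK started from $x^{(0)}=0$ and $z^{(0)}=b$ satisfies

$$z^{(1)}=z^*,\qquad \|\widehat e^{(k)}\|^2\ge(1-\mu)^k\|x^*\|^2>0\quad(k\ge0).$$

*Proof.* Put $N=n-1$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with pairwise inner products $-(1-\lambda)/(N-1)$. Their Gram matrix has smallest eigenvalue $\lambda$ and determinant $\Delta$. Let $v_0$ be a unit vector orthogonal to them, and define

$$y=\frac{v_1+\dots+v_N}{\sqrt{N\lambda}},\qquad v_n=\sqrt{1-\mu}\,v_0+\sqrt\mu\,y.$$

Both are unit vectors, and $v_i^Ty=\sqrt{\lambda/N}<\sqrt\mu$ for $1\le i\le N$.

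Let $B$ have as rows the vectors $v_1,\dots,v_N$, the vector $\delta v_n$, and $m-n$ copies of $\sqrt{2/(m-n)}\,v_0$, where $\delta>0$ is small. A nonzero $n\times n$ minor omits exactly one of the directions $v_0,\dots,v_n$. Its normalized square is $\Delta$ if $v_n$ is omitted, $(1-\mu)\Delta$ if $v_0$ is omitted, and $\mu\Delta/(N\lambda)$ otherwise. The maximum is therefore $\Delta$.

We have $B^TB\succeq\lambda I_n$. For small $\delta$, the squared norms of all rows except the shortest sum to $n+1$. This gives the bound on $\rho_2$.

The plane spanned by $v_0$ and $y$ is invariant under $B^TB$. In this basis, the restriction is

$$\begin{bmatrix}2&0\\0&\lambda\end{bmatrix}+\delta^2\begin{bmatrix}1-\mu&\sqrt{\mu(1-\mu)}\\ \sqrt{\mu(1-\mu)}&\mu\end{bmatrix}.$$

It has an eigenvector $y'=y\cos\eta-v_0\sin\eta$, where $\eta>0$ and $\eta\to0$ as $\delta\to0$. We may thus fix $\delta$ so that

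$$\max_{0\le i\le N}|v_i^Ty'|<v_n^Ty'<\sqrt\mu. \tag{13}$$

Let $V$ be an orthogonal matrix of eigenvectors of $B^TB$ with first column $y'$, and put $A=BV$. Its columns are orthogonal, and it has the same $\Delta$ and $\rho_2$ as $B$. Take $b=A_1+f$ with $0\ne f\perp\mathcal R(A)$. Then $Vx^*=y'$, and the first column step gives $z^{(1)}=f=z^*$.

The row steps therefore apply unperturbed greedy projections to $-V\widehat e^{(k)}$, starting from $y'$. By (13), the first step selects $v_n$ and retains more than a fraction $1-\mu$ of the squared norm. The result is parallel to

$$y''=\sqrt{1-\mu}\,y-\sqrt\mu\,v_0.$$

For $y''$, the unique maximizing direction is $v_0$, with $|v_0^Ty''|=\sqrt\mu$, and the next error is parallel to $y$. For $y$, it is $v_n$, with $v_n^Ty=\sqrt\mu$, and the next error is parallel to $y''$. Every step after the first thus multiplies the squared error by exactly $1-\mu$. □

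*Remark 3:* Fix $\Delta$ and consider overdetermined matrices with $n\ge3$ orthogonal columns. By Theorems 4 and 5, the supremum of $\chi$ over this class satisfies

$$1-\frac{\lambda_{n-1}(\Delta)}{n-1}\le\sup\chi\le1-\frac{\lambda_n(\Delta)}{n}.$$

Let $\lambda_\infty\in(0,1]$ solve $\lambda\mathrm e^{1-\lambda}=\Delta$. Since $d_n(\lambda)\to\lambda\mathrm e^{1-\lambda}$, we obtain

$$\lim_{n\to\infty}(\sup\chi)^n=\mathrm e^{-\lambda_\infty}>1-\lambda_\infty\ge1-\Delta.$$

Theorem 5 also gives examples in which $(1-\chi)/(1-\rho_2)$ is at most $(n+1)/(n-1)$ plus an arbitrarily small amount. Hence no general MWREK estimate can replace $1-\rho_2$ by $C(1-\rho_2)$ with a constant $C>1$.

## V. Worked Examples

The following results come from closed formulas. No computer experiments are involved.

*Example 1:* Let $n\ge3$ and $0<\rho<1$, and let $f_1,\dots,f_n$ be orthonormal. For $\tau,\delta>0$, take

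$$A_1=f_1,\qquad A_2=\sqrt\rho\,f_1+\sqrt{1-\rho}\,f_2,\qquad A_j=\tau f_j\quad(j\ge3),$$

and $\widetilde e^{(0)}=f_2+\delta f_3$. Then $\rho_{\rm COP}=\rho$. While the selected columns alternate as $2,1,2,\dots$, the selected residual has modulus $g_k=\sqrt{1-\rho}\,\rho^{k/2}$. Fix any $K$.

If $\delta<g_K$, MWROP uses only the first two columns during the first $K$ steps. The starting error is not in their span. This is the unbounded waiting time mentioned in Section I.

MROP maximizes $|A_j^Tz^{(k)}|$, so it uses only these two columns during the first $K$ steps whenever $\tau\delta<g_K$. In that case,

$$\|\widetilde e^{(K)}\|^2\ge\frac{\delta^2}{1+\delta^2}\|\widetilde e^{(0)}\|^2.$$

Choose $\delta$ large and then $\tau$ small. This shows that, for $n\ge3$, MROP admits no contraction factor below $1$ depending only on $n$, $\rho$, and $K$. The weighting is therefore essential in Theorem 1.

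*Example 2:* For unit columns with the Gram matrix (10), we have $\rho_3=1-\lambda/(n-1)$. Hence

$$\rho_3^{n-1}\ge1-\lambda>1-d_n(\lambda)=\rho_{\rm COP}\qquad(0<\lambda<1).$$

The best factor for one step from an arbitrary vector is $1-\lambda/n$, attained at $r=\mathbf 1$, so using that constant does not close the gap. The ratio of the exponents, $\ln\rho_{\rm COP}/\ln\rho_3^{n-1}$, tends to $(n/(n-1))^{n-1}$ as $\lambda\to0$. For $n\ge3$, it tends to infinity as $\lambda\to1$.

Table II gives the limits as $n\to\infty$, with $\gamma=\gamma(x)$ and $\lambda=1-\gamma$. The last two columns are factors attained by the examples of Section III.

TABLE II. SQUARED-ERROR FACTORS OVER $n-1$ STEPS IN EXAMPLE 2.

| $x$ | $\lambda$ | Bound (1): $\mathrm e^{-\lambda}$ | Bound (5): $R(x)$ | Theorem 2(b): $1-\lambda\mathrm e^{\gamma}\sinh(\gamma)/\gamma$ | Theorem 3: $\mathrm e^{-4x}$ |
|---|---|---|---|---|---|
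| 0.25 | 0.229 | 0.80 | 0.50 | 0.45 | 0.37 |
| 0.5 | 0.418 | 0.66 | 0.25 | 0.21 | 0.14 |
| 1 | 0.687 | 0.50 | 0.061 | 0.045 | 0.018 |
| 2 | 0.925 | 0.40 | 0.0029 | 0.0020 | 0.00034 |

## VI. Conclusions

For matrices of full column rank, MWROP satisfies the determinant bound of the cyclic method. This bound is the exact worst case over $n-1$ steps precisely when $(n-2)^2\rho_{\rm COP}\le n-1$. Estimates depending only on $n$ and $\rho_{\rm COP}$ can improve its guaranteed decrease by at most a factor $\sinh1$ and its long-run exponent by at most a factor $4/\mathrm e$. MWREK inherits the improved asymptotic rate on nonsingular square systems. On overdetermined systems, the single-step row estimate is already optimal in the limit of large $n$.

We have not determined $W_n(\rho)$ above the threshold in Theorem 2(a), nor the exact worst-case long-run exponent for $n\ge3$, which lies between $1$ and $4/\mathrm e$.

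## References

[1] C. Popa, "Least-squares solution of overdetermined inconsistent linear systems using Kaczmarz's relaxation," *International Journal of Computer Mathematics*, vol. 55, pp. 79-89, 1995.

[2] A. Zouzias and N. M. Freris, "Randomized extended Kaczmarz for solving least squares," *SIAM Journal on Matrix Analysis and Applications*, vol. 34, no. 2, pp. 773-793, 2013.

[3] Z.-Z. Bai and W.-T. Wu, "On partially randomized extended Kaczmarz method for solving large sparse overdetermined inconsistent linear systems," *Linear Algebra and Its Applications*, vol. 578, pp. 225-250, 2019.

[4] A. Mustafa and M. Saha, "Maximal residual extended Kaczmarz and Gauss-Seidel methods-convergence properties and applications," *Journal of Computational and Applied Mathematics*, vol. 448, 115920, 2024.

[5] Y.-N. Zhao, N.-C. Wu, and C. Liu, "On the extended deterministic row-action method with maximum weighted residual and its convergence analysis," 2025.

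[6] S. F. McCormick, "The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space," *Indiana University Mathematics Journal*, vol. 26, no. 6, pp. 1137-1150, 1977.

[7] R. K. Meany, "A matrix inequality," *SIAM Journal on Numerical Analysis*, vol. 6, no. 1, pp. 104-107, 1969.

[8] Z.-Z. Bai and X.-G. Liu, "On the Meany inequality with applications to convergence analysis of several row-action iteration methods," *Numerische Mathematik*, vol. 124, pp. 215-236, 2013.

[9] K. Du and H. Gao, "A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm," *Numerical Mathematics: Theory, Methods and Applications*, vol. 12, no. 2, pp. 627-639, 2019.

[10] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757, 2022.

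[11] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2016.

[12] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[13] V. Patel, M. Jahangoshahi, and D. A. Maldonado, "Randomized block adaptive linear system solvers," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, no. 3, 2023.

[14] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185, pp. 487-520, 2021.

[15] D. S. Mitrinović, *Analytic Inequalities*, Springer, Berlin, 1970.
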